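\documentclass{article}
\usepackage{fullpage,times,natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Competing with Simple Auctions from Nearly Linearly Many Samples}
\author{Claude}
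\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples a seller needs in order to earn, up to an additive $\eps$, the revenue of the best item pricing, when $k$ items are sold to $n$ independent buyers with arbitrary valuations. The pseudo-dimension framework of Morgenstern and Roughgarden gives bounds quadratic in $k$. We give a different framework, whose bounds are nearly linear in $k$. For non-anonymous prices, and even for prices that adapt to the set of unsold items, $\Theta(nk\ln\ln k/\eps^2)$ samples are necessary and sufficient. For anonymous prices, $O(k\ln(\min\{n,k/\eps\}+\ln k)/\eps^2)$ samples suffice. This is at most $O(k\ln(k/\eps)/\eps^2)$ however many buyers there are, and it is optimal up to a constant whenever $n$ or $1/\eps$ is polynomial in $k$. With one buyer, the learned auction is an item pricing. With several, it posts bundle prices to the buyers in turn. For anonymous prices some such freedom is necessary: a learner that must output an anonymous item pricing can need $2^{\Omega(k)}$ samples when $n$ is large.
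\end{abstract}

\section{Introduction}

A seller seldom knows the distribution of her buyers' valuations, but she often has records of past buyers from which to design an auction. When several items are for sale, she cannot in general approach the optimal revenue from polynomially many records \citep{DHN14}. A more realistic target is the revenue of the best auction in a simple class. The standard example is the class of \emph{item pricings}: each of $k$ items has a price, and $n$ buyers take their favorite bundles of unsold items in turn. The prices are \emph{anonymous} if all buyers face the same ones.

\citet{MR16} gave a general way to bound the number of samples that such a target requires. Suppose the allocation rules of a class are linearly separable in $a$ dimensions over a set $\mathcal Y$ of allocations, and its revenue functions have pseudo-dimension $b$ once the allocations are fixed. Their main theorem bounds the pseudo-dimension of the class by
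\[
O\big(\max\{(a+b)\ln(a+b),\ a\ln|\mathcal Y|\}\big),
\]
and about $1/\eps^2$ times this many samples suffice. The second term \emph{multiplies} the number of parameters by the description length of an allocation. For item pricings both are at least of order $k$, so the bound is quadratic in $k$.

\paragraph{Our Main Results}
We keep their model of independent buyers with arbitrary valuations, and ask for the best possible learner.
\begin{quote}
For a class $\cC$ of posted-price auctions, how many samples are necessary and sufficient to find a sequential auction whose expected revenue is at least $\opt(\cC)-\eps$?
\end{quote}
Our main theorem (Theorem~\ref{thm:main}) applies to any class of prices that can be rounded to a small grid. For anonymous prices it turns the product above into a \emph{sum}, up to a logarithmic factor, and its bound stays finite as $n\to\infty$. It also covers prices that depend on the set of unsold items, although such auctions have exponentially many parameters. For item pricings we prove lower bounds that match it. Each entry of the table is to be multiplied by $1/\eps^2$, and only absolute constants are omitted from the last two columns.

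\begin{center}\footnotesize
\begin{tabular}{|p{2.1cm}||p{5.2cm}|p{3.5cm}|p{3.3cm}|}
\hline
\multicolumn{4}{|c|}{Samples Needed to Compete with Item Pricings, General Valuations}\\
\hline
Class & Earlier upper bounds & Our upper bound & Our lower bound\\
\hline
One buyer & $k^2$ \citep{MR16};\newline $k\ln\ln k+k\ln\frac1\eps$ (Section~\ref{sec:rw}) & $k\ln\ln k$ & $k\ln\ln k$\\
\hline
Anonymous & $k^2+k\ln n$ \citep{MR16,BSV} & $k\ln(\min\{n,k/\eps\}+\ln k)$ & $k\ln(\min\{n,k\}+\ln k)$\\
\hline
Non-anonymous & $nk^2\ln n$ \citep{MR16};\newline $nk(k+\ln n)$ \citep{BSV} & $nk\ln\ln k$ & $nk\ln\ln k$\\
\hline
Adaptive & & $nk\ln\ln k$ & $nk\ln\ln k$\\
\hline
\end{tabular}
\end{center}

Three rows are tight for all $n$ and $k$ and all small $\eps$. The anonymous row is tight unless both $n$ and $1/\eps$ are superpolynomial in $k$.

These are bounds on learning, not on the pseudo-dimension. Pseudo-dimension bounds also give uniform convergence and tolerate correlation between buyers. Ours use independence between buyers, though each buyer's values for different bundles may be correlated arbitrarily. For $n\ge2$ the auction we learn is truthful and sequential, but need not be an item pricing. Proposition~\ref{prop:proper} shows that the anonymous bound would be false if it had to be an anonymous item pricing. We make no claim of computational efficiency.

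\subsection{Related Work}\label{sec:rw}

The closest work is that of \citet{MR16} and \citet{BSV}. The latter bound the pseudo-dimension of any class whose revenue is piecewise linear in its parameters. \citet{Syr17} analyzes empirical revenue maximization directly, and \citet{CD17} prove uniform convergence bounds for product distributions. When values are also independent across items, \citet{GW21} learn nearly optimal auctions from polynomially many samples, and \citet{TW25} show that $\tilde\Theta(k/\eps^2)$ samples are needed to price items for one unit-demand buyer. \citet{TW26} learn anonymous prices for welfare when supplies are large. For one item and non-anonymous prices, the sample complexity of revenue maximization is $\tilde O(n/\eps^2)$ \citep{GHTZ21} and $\Omega(n/\eps^2)$ \citep{JKMS24}.

Several of our tools come from earlier work. Discounting rounded prices to protect revenue is an idea of Nisan, recorded by \citet{BBHM08}. Together with the geometric price grid of \citet{HK05} and a union bound, it gives the second single-buyer bound in the table. For one buyer, then, what is new is the removal of $\ln(1/\eps)$ and the lower bound. Discounts proportional to the seller's profit appear in \citet{MP17}. \citet{JKMS24} analyze an empirical dynamic program for single-item welfare with a backward martingale. We do the same over sets of unsold items, and we borrow their device of shifting values by the continuation revenue in lower bounds. Our choice among price grids is a form of chaining \citep{Dud67}. The logarithms in our lower bounds come from a variant of the write-once memory codes of \citet{RS82}.

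\section{Preliminaries}

\paragraph{Mechanism Design Preliminaries}
Buyer $i\in[n]$ has quasilinear utility and a monotone valuation $v_i:2^{[k]}\to[0,\infty)$ with $v_i(\emptyset)=0$. It is drawn from a distribution $\D_i$ on a set $\V_i$, and $\D=\D_1\times\dots\times\D_n$. We normalize welfare to be at most $1$: we have $\sum_iv_i(B_i)\le1$ for all $v_i\in\V_i$ and all disjoint bundles $B_1,\dots,B_n$. If welfare is bounded by $H$ instead, replace $\eps$ by $\eps/H$. We assume $\eps,\delta\le1/2$, and $k\ge16$ so that $\ln\ln k>1$. The upper bounds extend to smaller $k$ by adding worthless items.

A \emph{price list} is a nonnegative function $P$ on bundles with $P(\emptyset)=0$. Offered $P$ and a set $T$ of items, a buyer takes a bundle $B\subseteq T$ that maximizes $v(B)-P(B)$. Ties are broken by a fixed order in which subsets precede supersets. A \emph{sequential auction} visits buyers $1,\dots,n$ in order and offers each a price list and a subset of the unsold items. The offers may depend on earlier purchases and on the seller's coins. Such an auction is dominant-strategy truthful and individually rational, and its revenue lies in $[0,1]$. We write $\rev(\A,\D)$ for its expected revenue, and $\opt(\cC)=\sup_{\A\in\cC}\rev(\A,\D)$.

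A family $\cP$ of price lists defines three classes, each of which always offers all unsold items. An \emph{anonymous} auction uses a single list $P\in\cP$. A \emph{non-anonymous} auction uses a list $P_i\in\cP$ for buyer $i$. An \emph{adaptive} auction uses a list $P_{i,S}\in\cP$ for buyer $i$ when $S$ is the set of unsold items.

\paragraph{Learning Theory Preliminaries}
A learner receives $m$ independent profiles from $\D$. It \emph{competes with} $\cC$ if, for every $\D$, with probability at least $1-\delta$ it outputs a sequential auction $\A$ with $\rev(\A,\D)\ge\opt(\cC)-\eps$.

Let $\E_i$ denote expectation over $\D_i$, and $\hE_i$ the average over the $m$ samples of buyer $i$. Let $\widehat\D$ be the product of the $n$ empirical distributions. We reveal the samples backward, from buyer $n$ to buyer $1$. An object indexed by $i$ is \emph{predictable} if the samples of buyers $i+1,\dots,n$ determine it; it may also depend on $\D$.

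\begin{fact}\label{fact:mart}
Let $X_i$ be a function of the samples of buyers $i,\dots,n$. Suppose that $e^{X_i}$ has expectation at most $K$ given the samples of buyers $i+1,\dots,n$. Then $\sum_iX_i\le n\ln K+\ln(1/\delta)$ with probability at least $1-\delta$. For predictable $h:\V_i\to[-1,1]$ and $\phi:\V_i\to[0,1]$, and $0<\lambda\le1/2$, the hypothesis holds with $K=1$ for each of
\[
\lambda m\big(\hE_i[h-\lambda h^2]-\E_ih\big),\qquad
\eps m\big((1-\eps)\hE_i\phi-\E_i\phi\big),\qquad
m\big(\tfrac12\E_i\phi-\hE_i\phi\big).
\]
\end{fact}
The first claim is Markov's inequality. The first two examples follow from $e^{x-x^2}\le1+x\le e^x$ for $x\ge-1/2$, and the third from $e^{-x}\le1-x/2$ on $[0,1]$.

\begin{fact}[\citealp{Hoe63}]\label{fact:hoef}
For a fixed auction $\A$, we have $\rev(\A,\widehat\D)\ge\rev(\A,\D)-\eps$ with probability at least $1-e^{-2m\eps^2}$.
\end{fact}
Indeed, shifting each buyer's samples cyclically by a fixed amount gives $m$ independent profiles from $\D$, and $\rev(\A,\widehat\D)$ is the average of their mean revenue over all shifts. By convexity it obeys the same exponential moment bound as one sample mean.

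\section{A Framework for Bounding Sample Complexity Via Discounted Prices}

Revenue is discontinuous in prices, and limited supply compounds the problem: a tiny change may alter one buyer's bundle, and with it the options of all later buyers. A pseudo-dimension bound must account for all of these behaviors. We will instead give each buyer a small share of the seller's profit, where the cost of a bundle is the later revenue lost by selling it. A buyer who is nearly indifferent then chooses as the seller would, so coarse prices do almost as well as exact ones. The only property we need of $\cP$ is that it has small grids.

\begin{definition}[$(a,b)$-roundable family]
Let $a,b\ge1$. A family $\cP$ is \emph{$(a,b)$-roundable} if for every $\gamma\in(0,1]$ there is a set $\cG_\gamma$ of price lists with $\ln|\cG_\gamma|\le a\ln(1/\gamma)+b$, such that every $P\in\cP$ has a \emph{$\gamma$-rounding} $Q\in\cG_\gamma$, meaning that
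\[
P(B)\le Q(B)\le P(B)+\gamma\big(P(B)+|B|/k\big)\qquad\text{for all }B.
\]
\end{definition}

\begin{example}
Suppose $\cP$ lies in an $a$-dimensional linear space and its prices are at most $2$. By the volume bound, $\cP$ has a $\gamma/(2k)$-net in the maximum norm with at most $(9k/\gamma)^a$ members. Raising the price of every nonempty bundle by $\gamma/(2k)$ turns the net into a valid $\cG_\gamma$. Thus $\cP$ is $(a,a\ln(9k))$-roundable.
\end{example}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\cP$ be $(a,b)$-roundable. Then $O\big((\Lambda+\ln(1/\delta))/\eps^2\big)$ samples suffice to compete with
\begin{enumerate}
\item the anonymous auctions from $\cP$, where $\Lambda=b+(a+k)\ln\big(2\min\{n,k/\eps\}\big)$;
\item the adaptive auctions from $\cP$, and hence the non-anonymous ones, where $\Lambda=n(a+b)+k\ln(2n)$.
\end{enumerate}
\end{theorem}

In the example, part 1 has $\Lambda=O((a+k)\ln(k/\eps))$, while $a\ln|\mathcal Y|=ak\ln(n+1)$ for the set $\mathcal Y$ of all allocations. We describe the learner here and prove the theorem in Appendix~\ref{app:upper}.

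\paragraph{Discounted lists}
Fix a set $T$ of items and a cost function $c\ge0$ on its subsets, with $c(\emptyset)=0$. For a list $Q$ and $\eta\in(0,1]$, define
\[
Q^{c,\eta}(B)=c(B)+(1-\eta)\big(Q(B)-c(B)\big)^+ .
\]
The \emph{profit function} of this list maps a valuation to $Q^{c,\eta}(B)-c(B)$, where $B\subseteq T$ is the bundle that it buys. Profit functions take values in $[0,1]$.

\paragraph{The learner}
Let $\eta_0=\max\{\eps,1/n\}$ in part 1, and $\eta_0=1$ in part 2. Set
\[
\eta_r=4^{-r}\eta_0,\qquad \cQ_r=\cG_{\eta_r^2},\qquad \theta=\frac{\eps}{8\eta_0},\qquad \lambda_r=2^r\theta,\qquad L_r=2b+4a\ln\frac1{\eta_r},
\]
and let $J\ge0$ be least with $\eta_J\le\eps$. For each \emph{anchor} $Q_0\in\cQ_0$, the learner computes estimates $W_i(S)$ of the revenue that buyers $i,\dots,n$ yield from the items $S$. It starts from $W_{n+1}\equiv0$, and does the following for $i=n,\dots,1$.
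\begin{enumerate}
\item For each $T\subseteq[k]$, let $c(B)=W_{i+1}(T)-W_{i+1}(T\setminus B)$. Consider all sequences $(Q_0,Q_1,\dots,Q_j)$ that start at the anchor and have $0\le j\le J$ and $Q_r\in\cQ_r$. Let $f_r$ be the profit function of $Q_r^{c,\eta_r}$, let $h_r=f_r-f_{r-1}$, and give the sequence the score
\[
\sum_{r=1}^j\Big(\hE_i[h_r-\lambda_rh_r^2]-\frac{L_r}{\lambda_rm}\Big).
\]
Choose a sequence with the largest score $\Gamma_i(T)$, breaking ties by a fixed rule. Record the list $M_{i,T}=Q_j^{c,\eta_j}$, its profit function $f_{i,T}=f_j$, and the anchor's profit function $\phi_{i,T}=f_0$.
\item Set $d_i(T)=(1-\eps)\hE_i\phi_{i,T}+\Gamma_i(T)$ and $W_i(S)=\max_{T\subseteq S}\big(W_{i+1}(T)+d_i(T)\big)$.
\end{enumerate}
Each $W_i$ is monotone, so the costs are nonnegative. Also $\Gamma_i(T)\ge0$, since $j=0$ is allowed.

The anchor's auction starts with stock $S_1=[k]$. At buyer $i$ it keeps only a set $T_i\subseteq S_i$ that attains the maximum in $W_i(S_i)$, and offers it with the list $M_{i,T_i}$. If she buys $B_i$, then $S_{i+1}=T_i\setminus B_i$. The learner outputs the auction of an anchor with the largest $W_1([k])$.

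To see why the bound is a sum, note that an anchor can look too good for two reasons. It was chosen among $|\cQ_0|$ anchors, and its auction may steer the stock through sets whose estimates happen to be too high. The logarithms of the numbers of these two choices add. The scores refine the anchor separately for each buyer, which avoids a factor $\ln(1/\eps)$.

\section{Consequences for Learning Item Pricings}

\begin{corollary}\label{cor:items}
For arbitrary valuations, the following numbers of samples suffice to compete with anonymous item pricings and with adaptive item pricings, respectively:
\[
O\left(\frac{k\ln(\min\{n,k/\eps\}+\ln k)+\ln(1/\delta)}{\eps^2}\right),\qquad
O\left(\frac{nk\ln\ln k+\ln(1/\delta)}{\eps^2}\right).
\]
When $n=1$, the learned auction is an item pricing.
\end{corollary}

\begin{proof}
An item priced above $1$ is never sold, so we may assume that all item prices lie in $[0,2]$. Round each price $p$ up to the next number of the form $(\gamma/k)(1+\gamma)^t$, with $t\ge0$ an integer. This raises it by at most $\gamma(p+1/k)$. The number of possible results is at most $2+(2/\gamma)\ln(2k/\gamma)\le4\ln(2k)/\gamma^2$. So item prices are $(2k,\,k\ln(4\ln 2k))$-roundable, and Theorem~\ref{thm:main} applies. When $n=1$ all costs are zero, so the learned list is a multiple of an item pricing. Items that are withheld can be priced at $2$.
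\end{proof}

A grand bundle price or an entry fee can be rounded in the same way. The same bounds therefore hold for the better of item and grand bundle pricing, which is the benchmark of \citet{BILW14} and \citet{RW15}. The second bound also covers item prices with entry fees that depend on the buyer and on the unsold items, as used by \citet{CZ17}.

The next theorem holds for every learner, whichever sequential auction it outputs. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\eps\le1/2000$ and $\delta\le1/10$. The following numbers of samples are necessary to compete with anonymous item pricings and with non-anonymous item pricings, respectively:
\[
\Omega\left(\frac{k\ln(\min\{n,k\}+\ln k)+\ln(1/\delta)}{\eps^2}\right),\qquad
\Omega\left(\frac{nk\ln\ln k+\ln(1/\delta)}{\eps^2}\right).
\]
\end{theorem}

The factor $\ln\ln k$ arises because about $\ln k$ scales of prices matter to a buyer who takes large bundles, so an item's scale carries about $\ln\ln k$ bits. With several buyers, anonymous prices also control \emph{when} an item is sold, and this carries about $\ln\min\{n,k\}$ bits.

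Finally, we show that our anonymous bound cannot be reached from within the class. For $\eps=\delta=1/50$, Corollary~\ref{cor:items} uses $O(k\ln k)$ samples for every $n$.

\begin{proposition}\label{prop:proper}
Let $h=\lfloor(k-7)/2\rfloor$, $n=2^{2^h}+2$ and $\eps=\delta=1/50$. A learner that competes with anonymous item pricings, and always outputs one, needs more than $2^{h-1}$ samples.
\end{proposition}

\begin{proof}
Use items $e_1,e_2,e_3,y_0,y_1,z_0,z_1$ and $h$ further pairs of items. For $x\in\{0,1\}^h$, let $A(x)$ contain the item of each pair that $x$ selects, and let $\bar x$ be the complement of $x$. List all functions $\{0,1\}^h\to\{0,1\}$ as $\psi_1,\dots,\psi_{n-2}$, and let $\psi$ be an unknown one of them. Each buyer below has the stated value for every bundle that contains a set she wants, and value $0$ for other bundles.
\begin{itemize}
\item The first buyer draws $x$ uniformly and wants $\{e_1,y_{1-\psi(x)}\}\cup A(\bar x)$, with value $1/3$.
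\item The $j$th middle buyer wants any of the sets $\{e_2,z_{1-\psi_j(x')}\}\cup A(x')$, with value $w_j=\frac13-\frac1{100j}$.
\item The last buyer wants $\{e_3,y_0,z_0\}$ or $\{e_3,y_1,z_1\}$, with value $1/3$.
\end{itemize}
Only the first buyer is random, and welfare is at most $1$. If $\psi=\psi_j$, price $e_1$ and $e_3$ just below $1/3$, price $e_2$ just below $w_j$, and make the other items free. Then the first buyer, the $j$th middle buyer and the last buyer all buy. Hence $\opt\ge0.99$.

Now fix any anonymous item prices and any $x$. Revenue exceeds $2/3$ only if the first buyer, a middle buyer and the last buyer all buy. Given that the first buyer buys, the index $j$ of the middle buyer who buys does not depend on $\psi(x)$, since middle buyers never take $y_0$ or $y_1$. The last buyer can then buy only if $\psi_j(x)=\psi(x)$. So revenue exceeds $2/3$ for at most one of the two values of $\psi(x)$.

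Choose $\psi$ uniformly. With at most $2^{h-1}$ samples, at least half of its values are unseen, so the learner's expected revenue is at most $1-\frac12\cdot\frac12\cdot\frac13=\frac{11}{12}$. A successful learner would earn at least $0.98\cdot0.97>\frac{11}{12}$.
\end{proof}

In particular, the pseudo-dimension of anonymous item pricings is not bounded by a polynomial in $k$ alone. This is why the table includes a term $k\ln n$, which the method of \citet{BSV} supplies, although \citet{MR16} state their bound as $O(k^2)$.

{\footnotesize
\begin{thebibliography}{99}
\bibitem[Babaioff et~al.(2014)]{BILW14} M.~Babaioff, N.~Immorlica, B.~Lucier, and S.~M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. In \emph{FOCS}, 2014.
\bibitem[Balcan et~al.(2008)]{BBHM08} M.-F. Balcan, A.~Blum, J.~D. Hartline, and Y.~Mansour. Reducing mechanism design to algorithm design via machine learning. \emph{J. Comput. Syst. Sci.}, 74(8), 2008.
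\bibitem[Balcan et~al.(2017)]{BSV} M.-F. Balcan, T.~Sandholm, and E.~Vitercik. Generalization guarantees for multi-item profit maximization: Pricing, auctions, and randomized mechanisms. arXiv:1705.00243, first version 2017.
\bibitem[Cai and Daskalakis(2017)]{CD17} Y.~Cai and C.~Daskalakis. Learning multi-item auctions with (or without) samples. In \emph{FOCS}, 2017.
\bibitem[Cai and Zhao(2017)]{CZ17} Y.~Cai and M.~Zhao. Simple mechanisms for subadditive buyers via duality. In \emph{STOC}, 2017.
\bibitem[Dudley(1967)]{Dud67} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1, 1967.
\bibitem[Dughmi et~al.(2014)]{DHN14} S.~Dughmi, L.~Han, and N.~Nisan. Sampling and representation complexity of revenue maximization. In \emph{WINE}, 2014.
\bibitem[Gonczarowski and Weinberg(2021)]{GW21} Y.~A. Gonczarowski and S.~M. Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. \emph{J. ACM}, 68(3), 2021.
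\bibitem[Guo et~al.(2021)]{GHTZ21} C.~Guo, Z.~Huang, Z.~G. Tang, and X.~Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In \emph{COLT}, 2021.
\bibitem[Hartline and Koltun(2005)]{HK05} J.~D. Hartline and V.~Koltun. Near-optimal pricing in near-linear time. In \emph{WADS}, 2005.
\bibitem[Hoeffding(1963)]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Jin et~al.(2024)]{JKMS24} B.~Jin, T.~Kesselheim, W.~Ma, and S.~Singla. Sample complexity of posted pricing for a single item. arXiv:2406.00819, 2024.
\bibitem[Madar\'asz and Prat(2017)]{MP17} K.~Madar\'asz and A.~Prat. Sellers with misspecified models. \emph{Rev. Econ. Stud.}, 84(2), 2017.
\bibitem[Morgenstern and Roughgarden(2016)]{MR16} J.~Morgenstern and T.~Roughgarden. Learning simple auctions. In \emph{COLT}, 2016. arXiv:1604.03171.
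\bibitem[Rivest and Shamir(1982)]{RS82} R.~L. Rivest and A.~Shamir. How to reuse a ``write-once'' memory. \emph{Information and Control}, 55, 1982.
\bibitem[Rubinstein and Weinberg(2015)]{RW15} A.~Rubinstein and S.~M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. In \emph{EC}, 2015.
\bibitem[Syrgkanis(2017)]{Syr17} V.~Syrgkanis. A sample complexity measure with applications to learning optimal auctions. In \emph{NIPS}, 2017.
\bibitem[Teng and Wang(2025)]{TW25} Y.~Teng and Y.~Wang. Learning optimal posted prices for a unit-demand buyer. arXiv:2506.02284, 2025.
\bibitem[Teng and Wang(2026)]{TW26} Y.~Teng and Y.~Wang. Learning anonymous pricing for online resource allocation. arXiv:2606.26651, 2026.
\bibitem[Tsybakov(2009)]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}}

\appendix

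\section{Open Problems}
\begin{enumerate}
\item Do $O(k\ln k/\eps^2)$ samples suffice for anonymous item pricings when both $n$ and $1/\eps$ are superpolynomial in $k$?
\item Our lower bounds use complementary items. Does the factor $\ln\ln k$ remain for subadditive valuations?
\item Can the bound $O(nk\ln\ln k/\eps^2)$ be met by a learner that outputs an adaptive item pricing?
\end{enumerate}

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:upper}

The first two lemmas concern one buyer, one set $T$ and one cost function $c\ge0$. Given a list $P$, let $B^*\subseteq T$ be the bundle that $v$ buys under $P$, and put
\begin{equation}\label{eq:gs}
g(v)=\big(P(B^*)-c(B^*)\big)^+,\qquad s(v)=P(B^*)+|B^*|/k .
\end{equation}
Note that $0\le g\le s$.

\begin{lemma}\label{lem:discount}
Let $f$ be the profit function of $Q^{c,\eta}$. If $Q$ is an $\eta^2$-rounding of $P$, or if $\eta=1$, then $f\ge g-2\eta s$ pointwise.
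\end{lemma}

\begin{proof}
Fix $v$. Since $f\ge0$, the claim is clear if $\eta=1$ or $g=0$. Otherwise let $\nu=(Q-c)^+$. Then $P\le c+\nu$, $P(B^*)=c(B^*)+g$, and $\nu(B^*)\le g+\eta^2s$. If $v$ buys $B$ under $Q^{c,\eta}$, then
\begin{align*}
v(B^*)-c(B^*)-g&\ \ge\ v(B)-P(B)\ \ge\ v(B)-c(B)-\nu(B),\\
v(B)-c(B)-(1-\eta)\nu(B)&\ \ge\ v(B^*)-c(B^*)-(1-\eta)\nu(B^*).
\end{align*}
Adding these gives $\eta\nu(B)\ge g-(1-\eta)\nu(B^*)\ge\eta g-\eta^2s$. Hence $f=(1-\eta)\nu(B)\ge(1-\eta)g-\eta s\ge g-2\eta s$.
\end{proof}

If $J\ge1$, then $\eta_{J-1}>\eps$, so $2^J<2\sqrt{\eta_0/\eps}$. Since $\eps\le\eta_0$, in all cases
\begin{equation}\label{eq:par}
\sum_{r=1}^J\lambda_r\le\frac12,\qquad
\sum_{r=1}^J\lambda_r\eta_{r-1}\le4\theta\eta_0=\frac\eps2,\qquad
\pi:=\sum_{r=1}^J\frac{L_r}{\lambda_rm}=O\left(\frac{\eta_0\,(b+a\ln(2/\eta_0))}{\eps m}\right).
\end{equation}
The next lemma says that a score rarely overstates the true gain over the anchor, and that the best score is nevertheless large. Put
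\[
u_i(T)=\Gamma_i(T)-\E_i[f_{i,T}-\phi_{i,T}].
\]
If $J=0$, then $\pi$ and all $u_i(T)$ are zero.

\begin{lemma}\label{lem:score}
Fix an anchor $Q_0$, a buyer $i$ and a set $T$, and let $c$ be the learner's cost function for them.
\begin{enumerate}
\item[(a)] Given the samples of buyers $i+1,\dots,n$, the expectation of $e^{\theta m\,u_i(T)}$ is at most $2$.
\item[(b)] Let $P\in\cP$. If $Q_0$ is an $\eta_0^2$-rounding of $P$, or if $\eta_0=1$, then $d_i(T)\ge\hE_i[g-6\eps s]-\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The conditioning fixes $c$, and hence all candidate profit functions. There are at most $|\cQ_{r-1}||\cQ_r|\le e^{L_r}$ candidates for $h_r$. Let $Z_r$ be the maximum over them of
\[
\lambda_rm\big(\hE_i[h_r-\lambda_rh_r^2]-\E_ih_r\big)-L_r .
\]
By Fact~\ref{fact:mart}, $\E e^{Z_r}\le1$, so $\E e^{Z_r^+}\le2$. The chosen $h_r$ sum to $f_{i,T}-\phi_{i,T}$. Therefore $u_i(T)\le\sum_{r=1}^JZ_r^+/(\lambda_rm)$, that is, $\theta m\,u_i(T)\le\sum_{r=1}^J2^{-r}Z_r^+$. By convexity,
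\[
e^{\theta m\,u_i(T)}\le2^{-J}+\sum_{r=1}^J2^{-r}e^{Z_r^+},
\]
and the right side has expectation at most $2$.

(b) For $1\le r\le J$, let $Q_r\in\cQ_r$ be an $\eta_r^2$-rounding of $P$. By Lemma~\ref{lem:discount}, $f_r\ge g-2\eta_rs$ for $0\le r\le J$. Choose $j\in\{0,\dots,J\}$ to maximize $\hE_if_j$, and put
\[
\bar s=\hE_is,\qquad \Delta=\hE_i[f_j-g]+2\eta_J\bar s .
\]
Then $\Delta\ge0$, because $\hE_if_j\ge\hE_if_J$. For every $r$,
\[
\hE_i|f_r-g|=\hE_i[f_r-g]+2\,\hE_i(g-f_r)^+\le\Delta+4\eta_r\bar s .
\]
It follows that $\hE_ih_r^2\le\hE_i|h_r|\le2\Delta+5\eta_{r-1}\bar s$. The learner considers the sequence $(Q_0,\dots,Q_j)$, so by \eqref{eq:par},
\begin{align*}
\hE_if_0+\Gamma_i(T)&\ge\hE_if_j-\sum_{r=1}^j\lambda_r\big(2\Delta+5\eta_{r-1}\bar s\big)-\pi\\
&\ge\big(\hE_ig+\Delta-2\eps\bar s\big)-\Delta-\tfrac52\eps\bar s-\pi\ \ge\ \hE_ig-5\eps\bar s-\pi .
\end{align*}
Since $\Gamma_i(T)\ge0$, the number $d_i(T)$ is at least $1-\eps$ times the left side. The claim follows from $g\le s$.
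\end{proof}

A \emph{path} is a sequence $T_1\supseteq\dots\supseteq T_n$ of sets of items. It is determined by the number of its sets that contain each item, so there are $(n+1)^k$ paths. The next lemma controls the anchor's estimation error along all paths, at a cost that stays bounded as $n$ grows. Its proof measures time by expected profit instead of by the number of buyers.

\begin{lemma}\label{lem:path}
Let $\phi_{i,T}:\V_i\to[0,1]$ be predictable functions that always satisfy $\sum_i\hE_i\phi_{i,T}\le2$ for every $T$. Let $K=k\ln(2\min\{n,k/\eps\})+\ln(1/\delta)$. If $m\ge CK/\eps^2$ for a large enough absolute constant $C$, then with probability at least $1-\delta$ every path satisfies
\[
\sum_{i=1}^n\big((1-\eps)\hE_i\phi_{i,T_i}-\E_i\phi_{i,T_i}\big)\le3\eps .
\]
\end{lemma}

\begin{proof}
For a sequence $F$ of predictable functions $F_i:\V_i\to[0,1]$, let $Y(F)=\sum_i((1-\eps)\hE_iF_i-\E_iF_i)$. By Fact~\ref{fact:mart} and a union bound, with probability at least $1-\delta/2$ we have $Y(F)\le\eps$ for all members of any fixed list of $e^{O(K)}$ such sequences. If $n\le k/\eps$, take the sequences $(\phi_{i,T_i})_i$ of all $(n+1)^k$ paths, and we are done. Assume from now on that $n>k/\eps$.

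For each $T$, define a clock $\tau_i(T)=\sum_{j\ge i}\E_j\phi_{j,T}$, with $\tau_{n+1}(T)=0$. Give step $i$ the interval $I_i(T)=[\tau_{i+1}(T),\tau_i(T)]$. This interval is predictable and has length $\E_i\phi_{i,T}$. By the third example in Fact~\ref{fact:mart}, with probability at least $1-\delta/2$ every $T$ satisfies
\begin{equation}\label{eq:clock}
\tau_1(T)\le2\sum_i\hE_i\phi_{i,T}+\frac2m\ln\frac{2^{k+1}}\delta\le5 .
\end{equation}

Let $\kappa=\eps/(k+1)$. A \emph{sketch} consists of a chain of distinct subsets of $[k]$ and, for each $T$ in the chain, a closed interval $U_T\subseteq[0,6]$ whose endpoints are multiples of $\kappa$. A chain has at most $k+1$ sets, and there are at most $k!\,2^{k+1}$ chains. So the number of sketches is at most $k!\,2^{k+1}(6/\kappa+1)^{2k+2}=e^{O(K)}$. Each sketch defines the predictable sequence
\[
F_i=\max\{\phi_{i,T}:\ T\text{ is in the chain and }I_i(T)\subseteq U_T\},
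\]
where the maximum is pointwise and an empty maximum is $0$. With probability at least $1-\delta$, both \eqref{eq:clock} holds and $Y(F)\le\eps$ for every sketch. Assume this event.

Take any path. Its distinct sets form a chain. For each such set $T$, the steps with $T_i=T$ are consecutive, so their intervals $I_i(T)$ tile an interval inside $[0,5]$. Round this interval outward to multiples of $\kappa$ to obtain $U_T$. For the resulting sketch, $F_i\ge\phi_{i,T_i}$ for all $i$. For a fixed $T$ the intervals $I_i(T)$ have disjoint interiors, so
\[
\sum_i\E_iF_i\le\sum_T\ \sum_{i:\,I_i(T)\subseteq U_T}|I_i(T)|\le\sum_T|U_T|\le\sum_i\E_i\phi_{i,T_i}+2\kappa(k+1).
\]
The sum in the statement is therefore at most $Y(F)+2\eps\le3\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m\ge C'(\Lambda+\ln(1/\delta))/\eps^2$ for a large absolute constant $C'$. We show that the learner loses $O(\eps)$; rescaling $\eps$ then gives the theorem. In both parts, $\ln|\cQ_0|\le b+2a\ln(1/\eta_0)=O(\Lambda)$. If $J\ge1$, we also have
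\begin{equation}\label{eq:small}
n\pi\le\eps\qquad\text{and}\qquad\frac{n\ln2+k\ln(n+1)+\ln(3|\cQ_0|/\delta)}{\theta m}\le\eps .
\end{equation}
In part 2 this follows from \eqref{eq:par} and $\eta_0=1$. In part 1, $J\ge1$ forces $\eta_0=1/n>\eps$. Then $n\eta_0=1$, $1/\theta=8/(n\eps)$ and $\min\{n,k/\eps\}=n$, and \eqref{eq:small} follows again.

\emph{Step 1: an identity for revenue.} Fix an anchor, and run its auction from any initial stock $S_1$. Buyer $i$ pays the cost of her bundle plus the profit, which is
\[
W_{i+1}(T_i)-W_{i+1}(S_{i+1})+f_{i,T_i}(v_i)=W_i(S_i)-W_{i+1}(S_{i+1})-d_i(T_i)+f_{i,T_i}(v_i).
\]
Hence the total revenue is
\begin{equation}\label{eq:id}
W_1(S_1)-\sum_i\big(d_i(T_i)-f_{i,T_i}(v_i)\big).
\end{equation}
Under any product distribution, $v_i$ is independent of $T_i$. The definition of the score gives $d_i(T)\le\hE_if_{i,T}$, and revenue is at most $1$. Taking the expectation of \eqref{eq:id} under $\widehat\D$ thus shows that $W_1(S_1)\le1$ for every $S_1$. On the other hand,
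\[
W_1(T)\ge\sum_id_i(T)\ge(1-\eps)\sum_i\hE_i\phi_{i,T}.
\]
So $\sum_i\hE_i\phi_{i,T}\le2$. The function $\phi_{i,T}$ depends on the samples only through $W_{i+1}$, so it is predictable, and Lemma~\ref{lem:path} applies.

\emph{Step 2: no anchor is overrated.} By definition,
\[
d_i(T)-\E_if_{i,T}=\big((1-\eps)\hE_i\phi_{i,T}-\E_i\phi_{i,T}\big)+u_i(T).
\]
Apply Lemma~\ref{lem:path} to each anchor with failure probability $\delta/(3|\cQ_0|)$. With probability at least $1-\delta/3$, the first term sums to at most $3\eps$ along every path, for every anchor. Next use Lemma~\ref{lem:score}(a), Fact~\ref{fact:mart}, \eqref{eq:small} and a union bound over anchors and paths. With probability at least $1-\delta/3$, the second term sums to at most $\eps$ along every path, for every anchor; if $J=0$ it vanishes. The sets $T_i$ of any run form a path. Taking the expectation of \eqref{eq:id} over a fresh profile from $\D$, we find that the auction $\A$ of every anchor satisfies
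\begin{equation}\label{eq:valid}
\rev(\A,\D)\ge W_1([k])-4\eps .
\end{equation}

\emph{Step 3: some anchor is rated highly.} Fix an auction $\A^*$ in the benchmark class $\cC$ with $\rev(\A^*,\D)\ge\opt(\cC)-\eps$, and let $P_{i,S}$ be its lists. In part 1 these all equal one list $P$, and we take as anchor an $\eta_0^2$-rounding of $P$. In part 2 we take any anchor. In both cases Lemma~\ref{lem:score}(b) applies to every pair $(i,S)$, with the list $P_{i,S}$. In the notation \eqref{eq:gs},
\[
g\ge P_{i,S}(B^*)-W_{i+1}(S)+W_{i+1}(S\setminus B^*).
\]
Therefore
\[
W_i(S)\ge W_{i+1}(S)+d_i(S)\ge\hE_i\big[P_{i,S}(B^*)-6\eps s+W_{i+1}(S\setminus B^*)\big]-\pi .
\]
Iterate this inequality along a run of $\A^*$ on $\widehat\D$. In any run the terms $s$ sum to at most $2$, since revenue is at most $1$ and at most $k$ items are sold. Thus
\[
W_1([k])\ge\rev(\A^*,\widehat\D)-12\eps-n\pi .
\]
By Fact~\ref{fact:hoef}, with probability at least $1-\delta/3$ this is at least $\opt(\cC)-15\eps$. The learner maximizes $W_1([k])$ over anchors, so by \eqref{eq:valid} its auction earns at least $\opt(\cC)-19\eps$, with probability at least $1-\delta$.
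\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first reduce the theorem to making item prices encode many independent choices between a low and a high price.

\begin{definition}
An \emph{$(r,M)$-scheme} for a class $\cC$ of item pricings consists of:
\begin{itemize}
\item one item, called the \emph{key};
\item $r$ of the buyers, called \emph{readers} and numbered $1,\dots,r$ in order of arrival;
\item fixed valuations for the other buyers, whose maximum values sum to at most $\eps$;
\item families $\B_{i,t}$ of bundles, for $i\in[r]$ and $t\in[M]$, all of whose members contain the key.
\end{itemize}
Put $z_i=(r-i)/(5r)$, $w_i(1)=z_i+2/5$ and $w_i(0)=z_i+1/2$. We require that for every $\sigma\in\{0,1\}^{r\times M}$ and $\xi\in(0,1/10)$, some auction in $\cC$ has the following property. For all $i$ and $t$, if the readers before $i$ have taken nothing, then the cheapest member of $\B_{i,t}$ available to reader $i$ has its price in $[w_i(\sigma_{i,t})-\xi,\ w_i(\sigma_{i,t}))$.
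\end{definition}

We use three standard facts \citep[Chapter 2]{Tsy09}. Let $\mu,\mu'$ be distributions at Kullback--Leibler divergence $\mathrm{KL}$. Then $\mathrm{KL}\le\sum_x(\mu(x)-\mu'(x))^2/\mu'(x)$; their total variation distance is at most $\sqrt{\mathrm{KL}/2}$; and $\mu(E)+\mu'(E^c)\ge e^{-\mathrm{KL}}/2$ for every event $E$.

\begin{lemma}\label{lem:scheme}
Let $\eps\le1/2000$ and $\delta\le1/10$. If $\cC$ has an $(r,M)$-scheme, then competing with $\cC$ requires $\Omega(rM/\eps^2)$ samples. If it has a $(1,1)$-scheme, then competing with it requires $\Omega(\ln(1/\delta)/\eps^2)$ samples.
\end{lemma}

\begin{proof}
Let $\rho=1/(2rM)$ and $\alpha=200\eps\le1/10$. A reader $i$ of type $(t,w)$ has value $w$ for bundles that contain a member of $\B_{i,t}$, and value $0$ for other bundles. Under $\D^\sigma$ the readers are independent, and the types of reader $i$ have the following probabilities.
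\[
\begin{array}{c|cc}
&(t,w_i(1))&(t,w_i(0))\\\hline
\sigma_{i,t}=1&(1+4\alpha)\rho/5&4(1-\alpha)\rho/5\\
\sigma_{i,t}=0&(1-5\alpha)\rho/5&4\rho/5
\end{array}
\]
With the remaining probability, which is at least $1-1/(2r)$, she is \emph{idle} and values nothing. Only one reader can hold the key, so welfare is at most $7/10+\eps\le1$.

Consider any sequential auction. Say that a reader \emph{wins} if she buys a bundle of positive value. At most one reader wins, and the others pay nothing. Define the \emph{margin} of reader $i$ to be her payment minus $z_i$ if she wins, and $0$ otherwise. By the definition of $z_i$, the readers' total payment is
\begin{equation}\label{eq:margin}
\sum_{i=1}^r\Big(\text{margin of }i+\frac1{5r}\,\mathbf 1[\text{a reader before $i$ won}]\Big).
\end{equation}
Suppose no reader before $i$ has won. Say that the offer to $i$ \emph{guesses} $\sigma_{i,t}=1$ if some offered bundle containing a member of $\B_{i,t}$ costs at most $w_i(1)$, and that it guesses $0$ otherwise. With guess $1$, the two types with index $t$ contribute at most $2/5$ times their total probability to the expected margin. With guess $0$, they contribute at most $1/2$ times the probability of $(t,w_i(0))$. By the table, this bound equals $2\rho/5$ for a right guess and $2(1-\alpha)\rho/5$ for a wrong one.

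Note that $M\cdot2\rho/5=1/(5r)$. The auction promised by the scheme attains every bound $2\rho/5$ to within $\xi\rho$, and under it a reader who does not win takes nothing. By \eqref{eq:margin} it earns at least $1/5-\xi$. Hence $\opt(\cC)\ge1/5$.

For an arbitrary sequential auction $\A$, consider the offer that it makes to reader $i$ when all earlier readers are idle, an event of probability at least $1/2$. This offer is determined by $\A$ and its coins. Let $X\in[0,1]$ be the fraction of wrong guesses among the $rM$ guesses of these offers, averaged over the coins. The other buyers pay at most $\eps$, so \eqref{eq:margin} gives
\[
\rev(\A,\D^\sigma)\le\eps+\frac15-\frac12\cdot\frac{2\alpha\rho}5\cdot rMX=\frac15+\eps-20\eps X .
\]
A learner that competes with $\cC$ therefore achieves $X\le1/10$ with probability at least $1-\delta$, for every $\sigma$. In particular $\E X\le1/5$.

Flipping one bit of $\sigma$ changes three probabilities of one reader. Each changes by at most $2\alpha\rho$, and each is at least $\rho/10$. So the two distributions of the whole sample have $\mathrm{KL}\le120m\alpha^2\rho$. If this is at most $1/2$, their total variation distance is at most $1/2$. For a uniform $\sigma$, each guess is then wrong with probability at least $1/4$, contradicting $\E X\le1/5$. Hence $m>1/(240\alpha^2\rho)=\Omega(rM/\eps^2)$.

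When $r=M=1$, the values of $X$ for the two choices of $\sigma$ sum to $1$, so no auction succeeds for both. Hence $2\delta\ge e^{-60m\alpha^2}/2$, which gives the second claim.
\end{proof}

Both of our schemes use the following write-once code, a variant of the one of \citet{RS82}. A \emph{cell} is a set of $\beta=4L+1$ items, identified with $\Z_\beta$. The \emph{sum} of a subset of a cell is taken in $\Z_\beta$.

\begin{lemma}\label{lem:wom}
For any $x_1,\dots,x_L\in\Z_\beta$ there are sets $\emptyset=C_0\subset C_1\subset\dots\subset C_L\subset\Z_\beta$ such that $C_g$ has size $2g$ and sum $x_g$.
\end{lemma}

\begin{proof}
Put $x_0=0$. Since $\beta$ is odd, $\Z_\beta$ contains $2L$ disjoint pairs with sum $x_g-x_{g-1}$. The set $C_{g-1}$ meets at most $2L-2$ of them. Add one of the others to obtain $C_g$.
\end{proof}

In the first scheme, the stages $g=1,\dots,L$ correspond to scales of prices.

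\begin{lemma}\label{lem:scales}
On $k-1$ items there are $M=\Omega(k\ln\ln k)$ families of bundles $\B_1,\dots,\B_M$ with the following property. For every $\sigma\in\{0,1\}^M$ there are item prices under which, for all $t$, the cheapest member of $\B_t$ costs exactly $2/5$ if $\sigma_t=1$, and exactly $1/2$ if $\sigma_t=0$.
\end{lemma}

\begin{proof}
Set aside one \emph{spare} item. Let $L$ be the largest integer with $(4L+1)5^{L-1}\le k-2$, so that $L=\Theta(\ln k)$. If $L<4$, then $k$ is bounded, and the single family $\{\{\text{spare}\}\}$ suffices. Assume $L\ge4$, so that $\beta\ge17$. Form $N$ disjoint cells, where $N$ is the largest multiple of $5^{L-1}$ with $N\beta\le k-2$. Then $N\beta\ge(k-2)/2$.

\emph{The families.} For each stage $g\in[L]$, let $R=5^{L-g}$ and split the cells into groups of $R$. Any word in $\Z_\beta^R$ has at most $2^R\beta^{R/4}\le\beta^{R/2}$ words at Hamming distance less than $R/4$. A greedy choice thus gives $2^q$ codewords at pairwise distance at least $R/4$, where $q=\lfloor(R/2)\log_2\beta\rfloor\ge(R/4)\log_2\beta$. Label the codewords by the strings in $\{0,1\}^q$.

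A bundle \emph{spells} a word on a group if it consists of exactly $2g$ items from each cell of the group, and the sums in these cells form that word. We create one family for each stage $g$, each group of that stage, and each position in $[q]$. It contains $\{\text{spare}\}$ and all bundles that spell, on that group, a codeword whose label has a $1$ in that position. The number of families is
\[
M\ge\frac{LN\log_2\beta}4\ge\frac{(k-2)\log_2\beta}{40}=\Omega(k\ln\ln k).
\]

\emph{The prices.} The vector $\sigma$ assigns a label, and hence a codeword, to every group of every stage. This gives each cell symbols $x_1,\dots,x_L$. Take its sets $C_g$ from Lemma~\ref{lem:wom}. Let $s_0=0$, and $s_g=\frac25\cdot5^{g-L}$ for $g\ge1$. Price both items of $C_g\setminus C_{g-1}$ at $(s_g-s_{g-1})/2$, the spare at $1/2$, and all other items at $1$.

Now $C_g$ costs $s_g$. An item added at a stage $g'>g\ge1$ costs $2s_{g'-1}\ge2s_g$, and an item never added costs $1\ge2s_g$. So every other set of $2g$ items in the cell costs at least $2s_g$. On a group of stage $g$, the union of the sets $C_g$ spells the assigned codeword. It costs $Rs_g=2/5$, and no bundle that spells a word there is cheaper. A bundle that spells another codeword differs from it in at least $R/4$ cells, and so costs at least $(5R/4)s_g=1/2$. Thus the cheapest member of a family costs $2/5$ if its bit is $1$, and $1/2$, the price of the spare, if its bit is $0$.
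\end{proof}

In the second scheme, the stages correspond to times of sale.

\begin{lemma}\label{lem:times}
Let $\ell=\min\{n,k\}\ge20$. Anonymous item pricings have an $(r,M)$-scheme with $rM=\Omega(k\ln\ell)$.
\end{lemma}

\begin{proof}
Let $r=L=\lfloor\ell/20\rfloor$. Set aside the key, a spare, and $L$ \emph{tags}, and form $N=\lfloor(k-L-2)/\beta\rfloor$ cells from the other items. Since $\beta\le5L\le k/4$, we have $N\beta\ge k/2$. For $g\in[L]$, buyer $2g-1$ is a \emph{writer}. She has value $\eps/L$ for any bundle with at least two items from every cell, and $0$ for other bundles. Buyer $2g$ is reader $g$. All remaining buyers value nothing.

Let $q=\lfloor\log_2\beta\rfloor$. Reader $g$ has one family for each cell and each position in $[q]$. It contains $\{\text{key},\text{tag}_g,\text{spare}\}$. It also contains $\{\text{key},\text{tag}_g\}\cup(\text{cell}\setminus C)$ for each set $C$ of $2g$ items of the cell whose sum, written in binary as an integer in $[0,\beta)$, has a $1$ in that position (counting from the least significant). So $M=Nq$, and $rM=LNq\ge kq/10=\Omega(k\ln\ell)$.

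Fix $\sigma$ and $\xi$. For each cell, let $x_g<2^q$ have as its binary digits the bits that $\sigma$ assigns to reader $g$ and that cell. Take the sets $C_g$ from Lemma~\ref{lem:wom}. Price the items of $C_g\setminus C_{g-1}$ at $g\zeta$ and the other items of the cell at $(L+1)\zeta$, where $\zeta>0$ is so small that all cells together cost less than $\min\{\xi/2,\eps/L\}$. Price the key at $2/5-\xi/2$, $\text{tag}_g$ at $z_g$, the spare at $1/10$, and any unused item at $1$.

As long as the readers take nothing, writer $g$ buys the two cheapest remaining items of each cell, namely $C_g\setminus C_{g-1}$, and nothing else. Reader $g$ then finds $\text{cell}\setminus C$ available, for $|C|=2g$, only when $C=C_g$. So the cheapest available member of a family costs $w_g(0)-\xi/2$ if its bit is $0$, and has its price in $[w_g(1)-\xi/2,\,w_g(1))$ if its bit is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
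Let the $k$th item be the key, and add it to every bundle in the families of Lemma~\ref{lem:scales}. Make all $n$ buyers readers, each with these families. Given $\sigma$ and $\xi$, offer reader $i$ the key at $z_i$ and the other items at the prices of Lemma~\ref{lem:scales} for $(\sigma_{i,t})_t$, and multiply all prices by $1-\xi$. This is an $(n,\Omega(k\ln\ln k))$-scheme for non-anonymous item pricings.

With a single reader, and other buyers who value nothing, the same construction is a $(1,\Omega(k\ln\ln k))$-scheme for anonymous item pricings. Keeping only one of its families gives a $(1,1)$-scheme for both classes.

Apply Lemma~\ref{lem:scheme} to these schemes and, if $\ell=\min\{n,k\}\ge20$, to the scheme of Lemma~\ref{lem:times}. Both bounds follow, since $\ln(\ell+\ln k)=O(\max\{\ln\ell,\ln\ln k\})$.
\end{proof}

\end{document}
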